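# Bayes Quotients without Unique Bayes Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation is Bayes-sufficient when a Bayes-optimal action can be computed from it. Sevetlidis (2026a) showed that, if the Bayes action is almost surely unique, the sufficient representations are exactly the refinements of one statistic, the Bayes quotient. This paper replaces uniqueness by necessary and sufficient conditions. On arbitrary standard Borel spaces, the sufficient representations, including randomized ones, have a greatest lower bound in the Blackwell order, and this bound is a deterministic statistic. A quotient exists exactly when one measurable map sends almost every set of optimal actions to a single point of that set. For deterministic representations, the same test need only hold along each sequence of Bayes predictors. The two criteria agree in several broad settings, including finite losses with three labels and atomless inputs. With four labels they differ, and existence of a deterministic quotient is not a Borel property of the problem. Finally, among lower semicontinuous losses, the paper characterizes those that always admit a quotient and those that always admit a minimal sufficient representation.

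## 1 Introduction

When each input has one optimal action, a representation that supports optimal prediction must retain that action. This is the Bayes quotient theorem of Sevetlidis (2026a, Theorem 3.2). Many familiar losses have several optimal actions: classes can tie, medians can fill an interval, and margin losses can be minimized on a half-line. Is there then still a single piece of information whose retention is necessary and sufficient?

Three inputs show that either answer is possible. If their sets of optimal classes are $\{1\}$, $\{1,2\}$ and $\{3\}$, a representation is sufficient exactly when it separates the third input from the other two. If the sets are $\{1\}$, $\{1,2\}$ and $\{2\}$, the middle input may be merged with either neighbor but not with both, so there is no coarsest sufficient representation.

For finitely many inputs the general rule is elementary. Join two inputs when they share an optimal action, and ask whether each connected component has a common optimal action. For continuous inputs three difficulties arise. A null set can change the components completely. Inputs that share an action may be impossible to merge on a set of positive probability. Sufficient representations may also admit endless coarsening.

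There are three main results.

1. The information common to all sufficient representations is identified (Theorem 3.3). This yields a necessary and sufficient condition for a Bayes quotient, with no uniqueness or topological assumption (Theorem 3.4).
2. The corresponding condition for deterministic representations is determined (Theorem 3.5). It cannot be replaced by any Borel criterion, even for a quadratic loss with four labels (Theorem 4.1).
3. Minimal sufficient representations exist under a compactness condition on the optimal-action sets (Theorem 3.6). This leads to an exact classification of lower semicontinuous losses, which covers every measurable loss with countably many labels (Theorem 3.7).

Section 2 reviews earlier work. Section 3 states the theory and gives the short proofs. Section 4 contains examples that show where the statements are sharp. Section 5 discusses limitations, and Section 6 concludes. The remaining proofs are in Appendix A.

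## 2 Related work

The closest work is Sevetlidis (2026a). Besides the quotient theorem, its Proposition A.2 tests a given representation in the nonunique case: almost every fiber must have a common optimal action. Sevetlidis (2026b) compares losses under the hypothesis that a quotient exists, and allows that hypothesis to hold beyond the unique-action case. Theorem 3.5 determines when it holds. For finitely many actions, Tabri (2026) represents the risk added by a given channel as a partial matching, and observes that pairwise compatibility of optimal actions does not imply joint compatibility. The question here concerns the order structure of the family of all sufficient representations.

The order is that of Blackwell (1953). It is not a lattice (Bertschinger and Rauh, 2014), so a greatest lower bound is not automatic. The use of connected components to extract common information goes back to Gács and Körner (1973). The tool that controls null sets is the duality theorem of Kellerer (1984). The formula in Theorem 3.3(a) is an application of that theorem, and it has the same form as the transport formulas for adversarial classification of Bhagoji, Cullina and Mittal (2019) and Pydi and Jog (2020).

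Several other ideas are borrowed. For closed sets, the set of actions common to a fiber is the conditional core of Lépinette and Molchanov (2019). Obtaining minimality from decreasing limits is familiar in classical sufficiency (Hasegawa and Perlman, 1974). Countably compact classes are due to Marczewski (1953). Using an atomless residual to simulate randomization is standard in purification theory (He and Sun, 2013). The mixing argument in Appendix A.7 is the convexity of level sets from property elicitation (Lambert, Pennock and Shoham, 2008).

## 3 Theory

### 3.1 Bayes sufficiency

Let $(X,Y)\sim P$ on standard Borel spaces $\mathcal X\times\mathcal Y$, and write $\lambda=P_X$. Let $\mathsf A$ be a standard Borel action space and $\ell:\mathsf A\times\mathcal Y\to[0,\infty]$ a measurable loss. With $\mu_x=P(Y\in\cdot\mid X=x)$, put
$$
\Gamma(x)=\arg\min_{a\in\mathsf A}\int\ell(a,y)\,\mu_x(dy).
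$$
A *Bayes predictor* is a measurable $f$ with $f(X)\in\Gamma(X)$ almost surely. The standing assumptions are those of Sevetlidis (2026a): the graph of $\Gamma$ is Borel, and a Bayes predictor $f_0$ exists. Sigma-algebras are compared modulo null sets. Any Polish topology placed on $\mathsf A$ is required to generate its given sigma-algebra.

A *representation* $H$ is the output of a Markov kernel applied to $X$, with values in a standard Borel space. It is *deterministic* if $H=h(X)$. Write $G\preceq H$ if the joint laws of $(X,H)$ and $(X,G)$ can be realized by a Markov chain $X\to H\to G$.

For deterministic $G$, the relation $G\preceq H$ says that $G$ is almost surely a function of $H$, because $G$ is then conditionally independent of itself given $H$. If both are deterministic, it says that $\sigma(G)\subseteq\sigma(H)$.

**Definition 1 (Sufficiency and quotients).** A representation $H$ is *Bayes-sufficient* if $c(H)\in\Gamma(X)$ almost surely for some measurable head $c$. A *Bayes quotient* is a representation $G$ such that, for every representation $H$,
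$$
H\text{ is Bayes-sufficient}\iff G\preceq H .
$$
A *deterministic Bayes quotient* is defined in the same way, with both $G$ and $H$ restricted to deterministic representations.

For a law $\rho$ on $\mathcal X$, let
$$
\Gamma[\rho]=\bigl\{a:\rho\{x:a\in\Gamma(x)\}=1\bigr\}.
$$
The set $\{(\rho,a):a\in\Gamma[\rho]\}$ is Borel. Let $\rho_u=P(X\in\cdot\mid H=u)$, and write $\rho_H$ for the resulting random posterior. Fix a countable algebra $(B_j)_{j\ge1}$ generating the Borel sets of $\mathcal X$, and set
$$
\Phi(H)=\sum_j2^{-j}\,\mathbb E\bigl[\rho_H(B_j)^2\bigr].
$$

**Lemma 3.1 (Posterior criteria).** *Let $X\to H\to G$ be a Markov chain.*

1. *A head $c$ satisfies $c(G)\in\Gamma(X)$ almost surely if and only if $c(G)\in\Gamma[\rho_H]$ almost surely.*
2. *$H$ is Bayes-sufficient if and only if $\Gamma[\rho_H]\ne\emptyset$ almost surely. If $G$ is Bayes-sufficient, so is $H$.*
3. *$\Phi(G)\le\Phi(H)$. Equality holds if and only if $\rho_H$ is almost surely a function of $G$, and this holds if and only if $H\preceq G$.*

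These facts are routine and are proved in Appendix A.2. By part 2, a quotient is the same thing as a least sufficient representation in its class.

### 3.2 The common Bayes information

Say that two inputs *overlap*, written $x\sim x'$, if $\Gamma(x)\cap\Gamma(x')\neq\emptyset$. This relation is symmetric and analytic. It need not be transitive.

**Definition 2 (Common Bayes information).** Let $\mathcal I$ consist of the Borel sets $E\subseteq\mathcal X$ such that, after deletion of some null set, no point of $E$ overlaps a point of $E^c$.

The family $\mathcal I$ is a sigma-algebra. A Borel map $g$ into a standard Borel space is $\mathcal I$-measurable exactly when $x\sim x'$ implies $g(x)=g(x')$ on some conull set. Since $L^1(\lambda)$ is separable, $\mathcal I$ is generated modulo null sets by a sequence $(E_n)$. Put $q=(\mathbf 1_{E_n})_n$ and $Q=q(X)$.

**Lemma 3.2 (One decoder for all Bayes actions).** *There is a measurable map $\varphi$ on $\mathsf A$ such that, for almost every $x$, $\varphi(a)=q(x)$ for all $a\in\Gamma(x)$.*

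*Proof.* Choose a conull Borel set $\mathcal X_0$ that works in Definition 2 for every $E_n$. The unions of $\Gamma(x)$ over $\mathcal X_0\cap E_n$ and over $\mathcal X_0\setminus E_n$ are disjoint analytic sets. By Lusin's separation theorem, some Borel set $A_n$ contains the first and misses the second. Take $\varphi=(\mathbf 1_{A_n})_n$. ∎

For a Borel set $E$, define
$$
\tau(E)=\inf\bigl\{\lambda(N):N\text{ is Borel and no point of }E\setminus N\text{ overlaps a point of }E^c\setminus N\bigr\}.
$$

**Theorem 3.3 (What every sufficient representation retains).**

*(a) For every Borel set $E$, with $\psi$ ranging over measurable binary probes,*
$$
\sup_{H\text{ Bayes-sufficient}}\ \inf_\psi\ P\bigl(\psi(H)\neq\mathbf 1_E(X)\bigr)=\tau(E).
$$
*This value is zero if and only if $E\in\mathcal I$.*

*(b) A representation $G$ satisfies $G\preceq H$ for every Bayes-sufficient $H$ if and only if $G\preceq Q$.*

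The proof is in Appendix A.3. Part (b) says that $Q$ is the Blackwell infimum of the sufficient representations. Even the noisy information that they all share is a garbling of $Q$.

### 3.3 The Bayes quotient under arbitrary Bayes actions

**Theorem 3.4 (Bayes quotient characterization without uniqueness).** *The following are equivalent.*

1. *A Bayes quotient exists.*
2. *$Q$ is Bayes-sufficient.*
3. *A representation $H$ is Bayes-sufficient if and only if $Q$ is almost surely a function of $H$.*
4. *There is a measurable $r:\mathsf A\to\mathsf A$ such that, for almost every $x$, $r$ maps all of $\Gamma(x)$ to a single point of $\Gamma(x)$.*

*If $\Gamma(X)$ is almost surely closed in some Polish topology on $\mathsf A$, these are also equivalent to:*

5. *On some conull Borel set of inputs, every connected component of the overlap graph has an action that is optimal at all of its points.*

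*Proof.* (1)⇒(2). A quotient $G$ is sufficient and satisfies $G\preceq Q$ by Theorem 3.3(b). Lemma 3.1 then makes $Q$ sufficient.

(2)⇒(3). If $c$ is an optimal head on $H$, then $Q=\varphi(c(H))$. The converse follows from (2).

(3)⇒(1). Take $G=Q$.

(2)⇒(4). If $c$ is an optimal head on $Q$, take $r=c\circ\varphi$.

(4)⇒(2) and (5). On a conull set, the Bayes predictor $g=r\circ f_0$ satisfies $r(\Gamma(x))=\{g(x)\}\subseteq\Gamma(x)$. There it takes equal values at overlapping inputs. Hence it is $\mathcal I$-measurable and constant on components.

The implication (5)⇒(2) is proved in Appendix A.4. ∎

If the Bayes action $a^\star$ is almost surely unique, (4) holds with $r$ the identity, and $\mathcal I=\sigma(a^\star(X))$. Statement (3), restricted to deterministic $H$, is then the theorem of Sevetlidis (2026a).

Condition (4) always gives a deterministic quotient, namely $Q$. A deterministic quotient can also exist when (4) fails, since it competes with fewer representations. The next theorem gives the exact condition.

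**Theorem 3.5 (Deterministic Bayes quotients).**

*(i) A deterministic Bayes quotient exists if and only if, for every sequence $(f_n)$ of Bayes predictors, there is a measurable $r:\mathsf A\to\mathsf A$ with*
$$
r(f_1(X))=r(f_2(X))=\cdots\in\Gamma(X)\qquad\text{almost surely}.
$$

*(ii) Suppose that at least one of the following holds:*

- *(a) $\Gamma(X)$ is almost surely countable;*
- *(b) the conditional law of $X$ given $\mu_X$ is almost surely atomless;*
- *(c) $\lambda$ is atomless, $\mathsf A\subseteq\mathbb R$, and $\Gamma(X)$ is almost surely an interval;*
- *(d) $\lambda$ is atomless, $|\mathcal Y|\le3$, and $\ell$ is finite.*

*Then $\mathcal I$ is the intersection of the sigma-algebras of all deterministic Bayes-sufficient representations. A deterministic Bayes quotient exists if and only if conditions (1)–(4) of Theorem 3.4 hold.*

The proof is in Appendix A.5. Case (b) holds whenever the input contains an independent, continuously distributed nuisance coordinate.

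### 3.4 Bayes minimality

When there is no quotient, one can still ask for a sufficient representation from which nothing more can be discarded.

**Definition 3 (Bayes minimality).** A sufficient $H$ is *Bayes-minimal* if every sufficient $G\preceq H$ satisfies $H\preceq G$. Minimality in the deterministic class is defined by restricting $G$ and $H$ to that class.

When a quotient exists, the minimal representations are exactly those equivalent to it. Definition 3 therefore extends the one used under uniqueness.

A family of sets is *countably compact* if every countable subfamily with the finite intersection property has nonempty intersection.

**Theorem 3.6 (Existence and form of minimal representations).**

*(i) Suppose that, for some conull set $\mathcal X_0$, the family $\{\Gamma(x):x\in\mathcal X_0\}$ is countably compact and consists of closed sets in a Polish topology. Then below every sufficient representation there is a Bayes-minimal one. The same holds within the deterministic class.*

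*(ii) Without these hypotheses, a sufficient $H$ is Bayes-minimal among all representations if and only if, on a conull set of its values,*
$$
\Gamma[\rho_u]\cap\Gamma[\rho_{u'}]\neq\emptyset\quad\Longrightarrow\quad\rho_u=\rho_{u'} .
$$

The proof is in Appendix A.6. Under the hypotheses of (i), a quotient exists exactly when the minimal representation is unique up to equivalence.

### 3.5 Classification of losses

Fix a convex class $\mathcal P_0$ of laws on $\mathcal Y$, each with $\inf_a\int\ell(a,y)\,\mu(dy)<\infty$. A *Bayes set* is a nonempty set of the form $\arg\min_a\int\ell(a,y)\,\mu(dy)$ with $\mu\in\mathcal P_0$. A law $P$, on any standard Borel input space, is *admissible* if it satisfies the standing assumptions and $\mu_X\in\mathcal P_0$ almost surely.

Consider two properties of the loss.

- **(N)** Every decreasing sequence of Bayes sets has nonempty intersection.
- **(T)** If $F_1,F_2,F_3$ are Bayes sets and $F_2$ meets both $F_1$ and $F_3$, then $F_1$ meets $F_3$.

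**Theorem 3.7 (Classification).** *Assume that all Bayes sets are closed in one Polish topology on $\mathsf A$. The following statements hold for the class of all representations, and also for the class of deterministic ones.*

1. *Every admissible $P$ has a Bayes-minimal representation if and only if (N) holds.*
2. *Every admissible $P$ has a Bayes quotient if and only if (N) and (T) hold.*

*Property (N) holds whenever $\mathcal Y$ is finite or the Bayes sets are compact.*

The proof is in Appendix A.7. By Fatou's lemma, the closedness assumption holds if every $\ell(\cdot,y)$ is lower semicontinuous. It holds for every measurable loss when $\mathcal Y$ is countable, since countably many Borel functions can be made continuous by refining the topology (Kechris, 1995, §13).

### 3.6 Standard supervised losses

Theorem 3.7 divides these losses into three types, and each type occurs. In the table, margin losses have $y\in\{-1,1\}$ and $a\in\mathbb R$, and $\eta$ is the probability of the label $1$.

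| Loss | Relevant Bayes sets | Quotient for all $P$ | Minimal representation for all $P$ |
|---|---|---|---|
| Squared, Brier, log | singletons | yes | yes |
| Squared hinge | $(-\infty,-1]$, $[1,\infty)$, and $\{2\eta-1\}$ for $0<\eta<1$ | yes | yes |
| Zero-one | $\{1\}$, $\{1,2\}$, $\{2\}$ | no | yes |
| Hinge | $\{-1\}$, $[-1,1]$, $\{1\}$ | no | yes |
| Absolute | $\{0\}$, $[0,1]$, $\{1\}$ | no | yes |
| One-sided, $(y-a)_+$ on $\mathbb R$ | $[n,\infty)$ for $n\ge1$ | no | no |

## 4 Examples

### 4.1 Randomization can change the answer

Use absolute loss. With probability $1/2$, let $X$ be a special point $*$ and let $Y$ be uniform on $\{0,1\}$. Otherwise let $X$ be uniform on $[0,1]$ and $Y=X$. Then $\Gamma(*)=[0,1]$, and $\Gamma(x)=\{x\}$ for $x\in[0,1]$.

Every Bayes predictor is injective off a null set, so $X$ is a deterministic quotient. On every conull set, however, the overlap graph is connected and has no common action. Hence $\mathcal I$ is trivial, and there is no quotient among all representations. Atomlessness cannot be removed from case (c) of Theorem 3.5.

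### 4.2 No Borel criterion with four labels

Identify the Cantor set $\mathsf C\subset[0,1]$ with $\{0,1\}^{\mathbb N}$, and let $m$ be its fair-coin measure. Let $X=(i,z)$, where $i$ is uniform on $\{1,2\}$ and $z\sim m$ is independent of $i$. Given $X=(i,z)$, let $Y=(i,b)$ with $b\sim\mathrm{Bernoulli}(z)$. Take
$$
\ell\bigl((a_1,a_2),(i,b)\bigr)=(a_i-b)^2 .
$$
Only the action set varies. It ranges over the space $\mathfrak A$ of compact sets $\mathsf A\subseteq\mathsf C^2$ whose two projections equal $\mathsf C$, with the Hausdorff metric. For such a set, $\Gamma(i,z)=\{a\in\mathsf A:a_i=z\}$.

**Theorem 4.1 (Complexity of the deterministic problem).** *The set of $\mathsf A\in\mathfrak A$ for which a deterministic Bayes quotient exists is $\boldsymbol\Pi^1_1$-hard. In particular, it is neither Borel nor analytic.*

*Proof.* Let $\mathrm{Fin}\subset\{0,1\}^{\mathbb N}$ be the countable set of sequences with finitely many ones. By a theorem of Hurewicz, the nonempty compact sets contained in $\mathrm{Fin}$ form a $\boldsymbol\Pi^1_1$-complete subset of the hyperspace (Kechris, 1995, §27.B). This set will be reduced continuously to the one in the statement.

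For $t\in\{0,1\}^{\mathbb N}$, define an injection $j_t:\mathbb N\to\mathbb N$ recursively. If $t_n=1$, let $j_t(n)$ be the least unused positive integer. If $t_n=0$, let $j_t(n)=2+\max\{0,j_t(1),\dots,j_t(n-1)\}$. Then $j_t$ is onto when $t\notin\mathrm{Fin}$, and it omits infinitely many integers when $t\in\mathrm{Fin}$.

Put $T_tz=(z_{j_t(n)})_n$. This map is onto, preserves $m$, and is jointly continuous in $(t,z)$. Let $\theta$ flip the first digit. For nonempty compact $K$, set
$$
\mathsf A_K=\{(z,\theta^eT_tz):z\in\mathsf C,\ t\in K,\ e\in\{0,1\}\}.
$$
The map $K\mapsto\mathsf A_K\in\mathfrak A$ is continuous. It remains to show that a deterministic quotient exists exactly when $K\subseteq\mathrm{Fin}$.

Suppose $K\subseteq\mathrm{Fin}$, and let $f$ be a Bayes predictor. After a change on a null set, $f(1,z)=(z,g(z))$ and $f(2,z)=(g'(z),z)$. Each value $g(z)$ equals $Tz$ for one of the countably many maps $T=\theta^eT_t$ with $t\in K$.

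For each such $T$, the conditional law of $z$ given $Tz$ is atomless, so $m\{z:g'(Tz)=z\}=0$. Therefore $g'(g(z))\ne z$ almost surely. It follows that, almost surely, $i=2$ exactly when the action $a=f(X)$ satisfies $a_1=g'(a_2)$. Thus $f(X)$ determines $i$, and then also $z=a_i$. Every deterministic sufficient representation therefore determines $X$, so $X$ is a deterministic quotient.

Suppose instead that $t\in K\setminus\mathrm{Fin}$, so that $T=T_t$ is a bijection. For $e\in\{0,1\}$, define Bayes predictors
$$
f^e(1,z)=(z,\theta^eTz),\qquad f^e(2,z)=(T^{-1}\theta^ez,z).
$$
They satisfy $f^e(1,z)=f^e(2,\theta^eTz)$. A deterministic quotient would give a Bayes predictor $f$ that is almost surely a function of $f^0$ and also of $f^1$. Then
$$
f(2,Tz)=f(1,z)=f(2,\theta Tz)\qquad\text{for $m$-almost every }z. \tag{1}
$$
This is impossible, because $\Gamma(2,Tz)$ and $\Gamma(2,\theta Tz)$ are disjoint. ∎

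For any $t\in K$, an $\mathcal I$-measurable Bayes predictor would also satisfy (1) with $T=T_t$. Hence the conditions of Theorem 3.4 fail for every $\mathsf A_K$. Taking $K\subseteq\mathrm{Fin}$ shows that three labels cannot be replaced by four in case (d) of Theorem 3.5.

### 4.3 Closedness cannot be dropped

Let $\mathcal X=\mathcal Y=\mathsf A=\{0,1\}^{\mathbb N}$ and $Y=X\sim m$. Let $\ell(a,y)$ be $0$ if $a$ and $y$ differ in finitely many digits, and $1$ otherwise. The sets $\Gamma(x)$ are the classes of this equivalence relation. They form a countably compact family, and condition (5) of Theorem 3.4 holds. With $\mathcal P_0$ the class of all laws, each Bayes set is $\mathsf A$ or a finite union of classes, so (N) holds too.

Nevertheless, neither class of representations contains a minimal one, and hence neither contains a quotient. Suppose $H$ were minimal, with optimal head $c$. The digits of $c(H)$ from position $n$ onward form a sufficient function of $H$. By Lemma 3.1(3), each $\rho_H(B_j)$ is a function of those digits, for every $n$.

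Taking a limit superior writes $\rho_H(B_j)$ as a function of $c(H)$ that is invariant under finite changes. This function has the same value at $c(H)$ and at $X$, so it is almost surely constant by Kolmogorov's zero-one law. Thus $\rho_H=m$. But $\Gamma[m]=\emptyset$, which contradicts sufficiency.

## 5 Discussion and limitations

Under uniqueness, the common information, the least sufficient representation and the minimal sufficient representation coincide. In general the first always exists, while the other two require separate conditions.

For bounded losses, even the existence of Bayes actions can be dispensed with. Define sufficiency as preservation of the optimal risk, as in Sevetlidis (2026b). Replace $\mathsf A$ by $\mathsf A^{\mathbb N}$, and let $\Gamma(x)$ be the set of sequences along which the conditional risk tends to its infimum. That infimum is universally measurable, so the graph of $\Gamma$ is Borel after a null set is deleted. It has a measurable selection by (S) in Appendix A.1.

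Risk preservation is then equivalent to sufficiency for this correspondence. One direction is bounded convergence, and the other passes from $L^1$ convergence to an almost surely convergent subsequence. Theorem 3.3 and the equivalence of (1)–(4) in Theorem 3.4 use only $\lambda$ and $\Gamma$, so they apply unchanged.

Three limitations remain. The results concern exact sufficiency at the population level and give no estimation procedure. The classification leaves out measurable losses whose Bayes sets cannot be made closed, where Section 4.3 exhibits a further obstruction. Finally, the deterministic criterion quantifies over sequences of predictors. Theorem 4.1 shows that no Borel test can replace it in general.

## 6 Conclusion

A Bayes quotient exists exactly when the information common to all optimal actions is enough to select one of them. For closed optimal-action sets, this means that, off a null set, each overlap component has a common action. Across all distributions, the answer depends on two properties of the loss: nested Bayes sets must have a common point, and overlap must be transitive. The first property alone decides whether minimal sufficient representations always exist.

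## Appendix A. Full proofs

### A.1 Measure-theoretic tools

Three standard results from Kechris (1995) are used freely. Analytic sets are universally measurable. Disjoint analytic sets are separated by a Borel set (Lusin). A Borel set with countable sections is a countable union of Borel graphs (Lusin–Novikov). Two further facts are needed.

**(S) Selection** (Jankov–von Neumann; Kechris, 1995, §18). Let $\mathcal U$ be standard Borel, $W\subseteq\mathcal U\times\mathsf A$ Borel, and $\nu$ a finite measure on $\mathcal U$. If $\nu$-almost every section $W_u$ is nonempty, some Borel map $c$ satisfies $c(u)\in W_u$ for $\nu$-almost every $u$.

**(K) Duality** (Kellerer, 1984). For analytic $R\subseteq\mathcal X^2$,
$$
\sup_\pi\pi(R)=\inf\{\lambda(B)+\lambda(B'):R\subseteq(B\times\mathcal X)\cup(\mathcal X\times B')\},
$$
where $B,B'$ are Borel and $\pi$ ranges over laws with both marginals $\lambda$.

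Since (K) is often quoted only for Borel sets, the usual argument for analytic sets is recalled. The inequality $\le$ is immediate. For the other, embed $\mathcal X$ as a Borel subset of $[0,1]$. Let $I(R)$ be the infimum of $\int(u+v)\,d\lambda$ over Borel $[0,1]$-valued functions with $u(x)+v(x')\ge1$ on $R$.

For compact $R$, Kantorovich duality gives $I(R)=\max_\pi\pi(R)$. Weak compactness of the couplings then makes $I$ continuous along decreasing sequences of compact sets. It is also continuous along arbitrary increasing sequences. Indeed, by weak compactness in $L^2$ and Mazur's lemma, nearly optimal pairs have tail convex combinations that converge almost everywhere, and their pointwise upper limits are feasible for the union.

Choquet's capacitability theorem now gives $I(R)\le\sup_\pi\pi(R)$ for analytic $R$. Finally, $B=\{u>t\}$ and $B'=\{v\ge1-t\}$ cover $R$, and the average of $\lambda(B)+\lambda(B')$ over $t\in(0,1)$ is $\int(u+v)\,d\lambda$.

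### A.2 Posterior criteria

*Proof of Lemma 3.1.* The Markov property gives
$$
P\bigl(c(G)\in\Gamma(X)\mid H,G\bigr)=\rho_H\{x:c(G)\in\Gamma(x)\},
$$
which proves part 1. Taking $G=H$ and using (S) proves the first claim of part 2. The second claim follows from the first and part 1.

For part 3, note that $\rho_G(B_j)=\mathbb E[\rho_H(B_j)\mid G]$. Hence $\Phi(G)\le\Phi(H)$, with equality exactly when $\rho_H=\rho_G$ almost surely, that is, when $\rho_H$ is a function of $G$. In that case $P(X\in\cdot\mid H,G)=\rho_G$, so $X\to G\to H$ is Markov. Conversely, $H\preceq G$ implies $\Phi(H)\le\Phi(G)$. ∎

### A.3 The common Bayes information

For Borel $E$, let $R_E=\{(x,x')\in E\times E^c:x\sim x'\}$, an analytic set. A *crossing measure* for $E$ is a finite measure $\gamma$ carried by $R_E$ whose marginals satisfy $\gamma_1\le\lambda|_E$ and $\gamma_2\le\lambda|_{E^c}$. Write $|\gamma|$ for its mass.

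**Lemma A.1 (Crossing measures).** *For every $\varepsilon>0$ there is a crossing measure with $|\gamma|\ge\tau(E)-\varepsilon$. Moreover, $\tau(E)=0$ if and only if $E\in\mathcal I$. In particular, every Borel $E\notin\mathcal I$ has a nonzero crossing measure.*

*Proof.* If $B,B'$ cover $R_E$ as in (K), then $N=B\cup B'$ is feasible for $\tau(E)$. Thus $\sup_\pi\pi(R_E)\ge\tau(E)$. Restrict a nearly optimal $\pi$ to $R_E$.

If $E\in\mathcal I$, then clearly $\tau(E)=0$. If $\tau(E)=0$, choose feasible sets $N_k$ with $\lambda(N_k)\le2^{-k}$. Each pair in $R_E$ has a coordinate in $N_k$ for every $k$, so one of its coordinates lies in $\limsup_kN_k$. This set is null, and hence $E\in\mathcal I$. ∎

*Proof of Theorem 3.3(a).* Let $N$ be feasible for $\tau(E)$. By Lusin's theorem, some Borel $B\subseteq\mathsf A$ contains $\Gamma(x)$ for all $x\in E\setminus N$ and misses $\Gamma(x)$ for all $x\in E^c\setminus N$. If $c$ is an optimal head on $H$, the probe $\mathbf 1_B\circ c$ errs with probability at most $\lambda(N)$.

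Conversely, let $\gamma$ be a crossing measure. Define the joint law of $X$ and an $\mathcal X^2$-valued $H$ as
$$
\int(\delta_x+\delta_{x'})\otimes\delta_{(x,x')}\,\gamma(dx,dx')+\int\delta_x\otimes\delta_{(x,x)}\,(\lambda-\gamma_1-\gamma_2)(dx).
$$
Its first marginal is $\lambda$. Almost surely, the two coordinates of $H$ overlap and $X$ is one of them. Applying (S) to $\Gamma(x)\cap\Gamma(x')$ shows that $H$ is sufficient. On a pair in $R_E$, any probe is wrong for exactly one coordinate, so its error is at least $|\gamma|$. Lemma A.1 completes the proof. ∎

*Proof of Theorem 3.3(b).* Lemma 3.2 gives $Q\preceq H$ for every sufficient $H$, which proves one direction.

Suppose $G\preceq H$ for every sufficient $H$. Fix a Borel set $B$ of values of $G$ and a real number $t$. Put $k(x)=P(G\in B\mid X=x)$ and $E=\{k>t\}$. Assume $E\notin\mathcal I$, and take a nonzero crossing measure $\gamma$.

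Define a kernel $\kappa$ from $\mathcal X$ to $\mathcal X^2$ as follows.

- If $x\in E$ and $\frac{d\gamma_1}{d\lambda}(x)>0$, let $\kappa(x,\cdot)$ be the conditional law of the pair under $\gamma$, given first coordinate $x$.
- If $x\in E^c$ and $\frac{d\gamma_2}{d\lambda}(x)>0$, condition on the second coordinate instead.
- Otherwise let $\kappa(x,\cdot)=\delta_{(x,x)}$.

The output $H$ is almost surely an overlapping pair containing $X$, so it is sufficient. By construction, $\gamma_1\kappa=\gamma=\gamma_2\kappa$.

Since $G\preceq H$, there is a bounded Borel $s$ with $k(x)=\int s(u)\,\kappa(x,du)$ for $\lambda$-almost every $x$. Therefore
$$
t|\gamma|<\int k\,d\gamma_1=\int s\,d\gamma=\int k\,d\gamma_2\le t|\gamma|,
$$
a contradiction. Thus $x\mapsto P(G\in\cdot\mid X=x)$ is $\mathcal I$-measurable. It factors through $q$ almost surely, so $G\preceq Q$. ∎

### A.4 Closed optimal-action sets

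Fix a countable base $(U_k)$ of the topology on $\mathsf A$. For $b\in\{0,1\}^{\mathbb N}$, put
$$
Z(b)=\mathsf A\setminus\bigcup_{k:\,b_k=1}U_k .
$$
This correspondence has a Borel graph.

Suppose $\Gamma$ is closed-valued on a conull set $\mathcal X_0$. The sets $\{x:\Gamma(x)\cap U_k=\emptyset\}$ are coanalytic. After shrinking $\mathcal X_0$ to a conull Borel set, all the sets
$$
D_k=\{x\in\mathcal X_0:\Gamma(x)\cap U_k=\emptyset\}
$$
are therefore Borel. For $x\in\mathcal X_0$, closedness gives
$$
a\notin\Gamma(x)\iff a\in U_k\text{ and }x\in D_k\text{ for some }k. \tag{2}
$$

*Proof of (5)⇒(2) in Theorem 3.4.* Shrinking the conull set only shrinks components, so (5) may be assumed to hold on $\mathcal X_0$. Let $b_k(x)=1$ if the component of $x$ meets $D_k$, and $b_k(x)=0$ otherwise.

The set $\{b_k=1\}$ is analytic, since membership asserts the existence of a finite overlap path. Hence $b=(b_k)_k$ agrees almost everywhere with a Borel map. It is constant on components, so it is almost surely a function of $Q$.

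By (2), $Z(b(x))$ is the intersection of the sets $\Gamma(x')$ over the component of $x$. It is nonempty by (5), and it is contained in $\Gamma(x)$. Applying (S) to $Z$ and the law of $b(X)$ gives an optimal head on $b(X)$, and hence on $Q$. ∎

### A.5 Deterministic quotients

Let $\mathcal J$ consist of the Borel sets that belong, modulo null sets, to $\sigma(f)$ for every Bayes predictor $f$. Each Bayes predictor is a sufficient representation, and each deterministic sufficient representation determines a Bayes predictor. So $\mathcal J$ is the intersection of all deterministic sufficient sigma-algebras, and
$$
\text{a deterministic quotient exists}\iff\text{some Bayes predictor is $\mathcal J$-measurable}. \tag{3}
$$
Lemma 3.2 gives $\mathcal I\subseteq\mathcal J$.

**Lemma A.2 (One decoder for a sequence of predictors).** *If $E\in\mathcal J$ and $(f_n)$ are Bayes predictors, there is a Borel $B\subseteq\mathsf A$ with $\mathbf 1_B\circ f_n=\mathbf 1_E$ almost everywhere for all $n$.*

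*Proof.* The map $f_{nk}$ equal to $f_n$ on $E$ and to $f_k$ on $E^c$ is a Bayes predictor. Choose a Borel $B_{nk}$ with $\mathbf 1_{B_{nk}}\circ f_{nk}=\mathbf 1_E$ almost everywhere, and set $B=\bigcup_n\bigcap_kB_{nk}$. Almost everywhere on $E$, $f_n\in\bigcap_kB_{nk}\subseteq B$. Almost everywhere on $E^c$, $f_k\notin B_{nk}$ for all $n$, so $f_k\notin B$. ∎

*Proof of Theorem 3.5(i).* Suppose $g$ is a $\mathcal J$-measurable Bayes predictor. Embed $\mathsf A$ as a Borel subset of $\{0,1\}^{\mathbb N}$, and apply Lemma A.2 to each digit of $g$. This gives a Borel map $r$ with $r\circ f_n=g$ almost everywhere for all $n$. Replace any values of $r$ outside $\mathsf A$ by a fixed action.

Conversely, the spaces $L^2(\sigma(f))$ are closed subsets of the separable space $L^2(\lambda)$. By the Lindelöf property, their intersection over all Bayes predictors equals their intersection over some sequence $(f_n)$. For this sequence, $r\circ f_1$ is a Bayes predictor measurable with respect to every $\sigma(f_n)$. It is therefore $\mathcal J$-measurable, and (3) applies. ∎

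*Proof of Theorem 3.5(ii).* By (3), it suffices to prove $\mathcal J\subseteq\mathcal I$. Suppose $E\in\mathcal J\setminus\mathcal I$. Normalizing a nonzero crossing measure gives a law $\gamma$ on $R_E$ with $\gamma_1\ll\lambda|_E$ and $\gamma_2\ll\lambda|_{E^c}$. Conditioning $\gamma$ on an event of positive probability preserves these properties. By (S), choose $w(x,x')\in\Gamma(x)\cap\Gamma(x')$ almost surely, and let $\nu$ be its law.

Call $\nu$ *reachable from $E$* if $\nu\ll\sum_n2^{-n}(f_n)_*(\lambda|_E)$ for some Bayes predictors $f_n$, and likewise for $E^c$. It cannot be reachable from both sides. Otherwise Lemma A.2, applied to the two sequences together, would give $B$ with $\nu(B^c)=0=\nu(B)$.

Each of the following two conditions makes $\nu$ reachable from $E$. Their analogues for $x'$ make it reachable from $E^c$.

**(R1)** *The conditional law of $w$ given $x$ is almost surely purely atomic.*

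The atoms form a Borel set with countable sections, and they lie in $\Gamma(x)$ for $\gamma_1$-almost every $x$. Enumerate them by Borel maps $f_n$ using Lusin–Novikov. Set $f_n=f_0$ wherever $f_n$ is undefined or not optimal. Then $\nu\le\sum_n(f_n)_*\gamma_1$.

**(R2)** *There are a statistic $s$ and a correspondence $W$ with Borel graph such that $w\in W(s(x))\subseteq\Gamma(x)$ almost surely, and the conditional laws of $x$ given $s(x)$ under $\gamma_1$ are almost surely atomless.*

The conditional probability integral transform gives a Borel $u(x)$ that is uniform and independent of $s(x)$ under $\gamma_1$. Choose a Borel $F$ such that $(s,F(s,u))$ has the law of $(s,w)$. Then $f(x)=F(s(x),u(x))$ lies in $W(s(x))\subseteq\Gamma(x)$ for $\gamma_1$-almost every $x$. Replace $f$ by $f_0$ wherever it is not optimal. This gives a Bayes predictor with $f_*\gamma_1=\nu$.

It remains to arrange one of these conditions on each side.

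*Case (a).* Condition (R1) holds on both sides.

*Case (b).* Take $s(x)=\mu_x$ and $W(s)=\Gamma[P(X\in\cdot\mid\mu_X=s)]$. Since $\Gamma(x)$ depends only on $\mu_x$, one has $W(s(x))=\Gamma(x)$ almost everywhere. The conditional laws under $\gamma_1$ and $\gamma_2$ are absolutely continuous with respect to those under $\lambda$, so they are atomless. Thus (R2) holds on both sides.

*Case (c).* Either $w\in W\subseteq\Gamma(x)$ for some open interval $W$ with rational endpoints, or $w$ is an endpoint of $\Gamma(x)$. The same alternatives hold for $x'$. These give countably many universally measurable cases, so condition $\gamma$ on one of positive probability. On each side, an endpoint case gives (R1), and an interval case gives (R2) with constant $s$.

*Case (d).* Let $v(a)=\ell(a,\cdot)$, viewed in $\mathbb R^3$, and let $V=v(\mathsf A)$. Let $F(x)$ be the set of minimizers on $V$ of the linear functional $\mu_x$, so that $\Gamma(x)=v^{-1}(F(x))$. Give $\mathsf A$ a Polish topology making $v$ continuous.

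Let $b_k(x,x')$ indicate that $\Gamma(x)\cap\Gamma(x')$ misses $U_k$. Then $b$ is universally measurable, and $Z(b)=\Gamma(x)\cap\Gamma(x')$. By (S), $w$ may be chosen as a function of $b$. It then depends only on the set $\Gamma(x)\cap\Gamma(x')$.

If $F(x)$ lies in a line, a nonempty intersection $F(x)\cap F(x')$ is the set of minimizers of $\mu_{x'}$ on $F(x)$. It is either $F(x)$ or one of its at most two endpoints. Given such an $x$, the action $w$ takes at most three values.

Only countably many of the sets $F(x)$ fail to lie in a line. If $V$ lies in a plane, the only possibility is $V$ itself. Otherwise, distinct such sets determine distinct two-dimensional faces of $\overline{\operatorname{conv}}\,V$. The relative interiors of these faces are disjoint nonempty open subsets of the boundary, so there are countably many.

One can therefore condition $\gamma$ so that, on each side, either $F$ always lies in a line or $\Gamma$ is one fixed set. The events involved are universally measurable, since $\{x:\Gamma(x)=W\}$ is coanalytic for Borel $W$. The first alternative gives (R1), and the second gives (R2) with constant $s$.

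In every case $\nu$ is reachable from both sides, a contradiction. ∎

### A.6 Minimal Bayes-sufficient representations

*Proof of Theorem 3.6(i).* Use the notation of Appendix A.4. For a law $\rho$ carried by $\mathcal X_0$, put $\beta_k(\rho)=\mathbf 1\{\rho(D_k)>0\}$. Equation (2) gives
$$
\Gamma[\rho]=Z(\beta(\rho)).
$$
This set is a countable intersection of members of $\mathcal K=\{\Gamma(x):x\in\mathcal X_0\}$. To see this, for each $k$ with $\rho(D_k)>0$ choose $x_k\in D_k$ outside every $\rho$-null $D_j$. Then $\Gamma(x_k)$ misses $U_k$, and it contains $\Gamma[\rho]$ by (2). Hence $\Gamma[\rho]=\bigcap_k\Gamma(x_k)$, where an empty intersection means $\mathsf A$.

Work in either class of representations. Starting from the given sufficient $H_1$, choose sufficient $H_{n+1}\preceq H_n$ with
$$
\Phi(H_{n+1})\le\inf\{\Phi(G):G\preceq H_n,\ G\text{ sufficient}\}+\tfrac1n .
$$
Realize these as a Markov chain $X\to H_1\to H_2\to\cdots$. Let $H_\infty$ generate $\bigcap_n\sigma(H_n,H_{n+1},\dots)$ modulo null sets. Then $H_\infty\preceq H_n$ for all $n$, and $H_\infty$ is deterministic if all the $H_n$ are.

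To prove that $H_\infty$ is sufficient, put $\rho_0=\delta_X$ and $\rho_n=\rho_{H_n}$. Since
$$
\rho_{n+1}(D_k)=\mathbb E[\rho_n(D_k)\mid H_{n+1}],
$$
the digits $\beta_k(\rho_n)$ are almost surely nondecreasing in $n$. Their limit $b$ is tail-measurable, so it is a function of $H_\infty$. Moreover,
$$
Z(b)=\bigcap_{n\ge0}\Gamma[\rho_n]\subseteq\Gamma(X).
$$
Almost surely, the sets $\Gamma[\rho_n]$ are decreasing and nonempty, and each is a countable intersection of members of $\mathcal K$. All these members together have the finite intersection property. Countable compactness gives $Z(b)\ne\emptyset$, and (S) gives an optimal head on $H_\infty$.

Finally, let $G\preceq H_\infty$ be sufficient and in the chosen class. Then $G\preceq H_n$, so
$$
\Phi(H_\infty)\le\Phi(H_{n+1})\le\Phi(G)+\tfrac1n
$$
for every $n$. Lemma 3.1(3) gives $H_\infty\preceq G$. ∎

*Proof of Theorem 3.6(ii).* Regard $H$ as a new input, with correspondence $\Gamma'(u)=\Gamma[\rho_u]$. It has a Borel graph and a measurable selection, which is all that Theorem 3.3 uses.

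By Lemma 3.1(1), the sufficient garblings of $H$ are exactly its $\Gamma'$-sufficient representations. By Lemma 3.1(3), $H$ is minimal exactly when $\rho_H$ is a function of each of them. By Theorem 3.3(b), this holds exactly when $u\mapsto\rho_u$ is measurable with respect to the common Bayes information of $\Gamma'$. That is the stated condition. ∎

### A.7 Classification of losses

*Proof of Theorem 3.7.* If the Bayes sets of $\mu$ and $\mu'$ meet, their intersection is the Bayes set of $(\mu+\mu')/2$, because both minimal risks are finite. Thus nonempty finite intersections of Bayes sets are Bayes sets. It follows that (N) is equivalent to countable compactness of the family of Bayes sets.

*Part 1.* If (N) holds, apply Theorem 3.6(i).

If it fails, take decreasing Bayes sets $F_n$ with empty intersection. Let $X$ have full support on $\mathbb N$, and choose its conditional label laws so that $\Gamma(n)=F_n$. For any sufficient $H$, Lemma 3.1(2) shows that $M=\max\operatorname{supp}\rho_H$ is almost surely finite. Also $M\ge X$.

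For each $n$, $\max(M,n)$ is a function of $H$. It is sufficient because it bounds $X$ from above. If $H$ were minimal, Lemma 3.1(3) would make $M$ a function of $\max(M,n)$, so $M$ would be almost surely constant on $\{M\le n\}$. As $n$ is arbitrary, $M$ would be almost surely constant. This contradicts $M\ge X$. The argument applies in both classes.

*Part 2.* A quotient is minimal, so (N) is necessary.

Suppose (T) fails for $F_1,F_2,F_3$. Let $X$ be uniform on $\{1,2,3\}$, with $\Gamma(i)=F_i$. Both $\mathbf 1\{X=1\}$ and $\mathbf 1\{X=3\}$ are sufficient. A representation below both has the same conditional law at all three inputs, so it is independent of $X$. It is not sufficient, because $F_1\cap F_3=\emptyset$. Hence neither class has a quotient.

Conversely, assume (N) and (T). Meeting is then an equivalence relation on Bayes sets. Each class has the finite intersection property, by induction. Indeed, if $F_1,\dots,F_{n+1}$ lie in one class and $F_1\cap\dots\cap F_n$ is nonempty, this intersection is a Bayes set meeting $F_1$. It therefore meets $F_{n+1}$.

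The sets are closed, so the Lindelöf property reduces the intersection of a class to a countable subintersection. This is nonempty by (N). Condition (5) of Theorem 3.4 thus holds for every admissible $P$, and $Q$ is a quotient in both classes.

*Sufficient conditions for (N).* The compact case is immediate. Let $\mathcal Y$ be finite, and let $F_n$ be the decreasing Bayes sets of laws $\mu_n$. Pass to a subsequence on which the $\mu_n$ have a common support $S$. Then
$$
F_n=\{a:\ell(a,\cdot)|_S\in W_n\}
$$
for an affine hyperplane $W_n\subset\mathbb R^S$. Since the $F_n$ decrease, $W_n$ may be replaced by $W_1\cap\dots\cap W_n$. Decreasing affine subspaces of $\mathbb R^S$ stabilize. So the $F_n$ stabilize, and their intersection is nonempty. ∎
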